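# Collaborative Online Learning with a Small Honest Minority

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ users solve $d$-dimensional online convex optimization problems and share their feedback, but only an unknown $\alpha$-fraction of them report honestly and have a good decision in common. When $N$ is large compared to $d$, an exponential-time algorithm of Christiano (2016a) guarantees this coalition regret of order $\alpha\sqrt{NT\log(1/\alpha)}$ over $T$ rounds. An efficient counterpart was left as an open problem.

We determine the best dependence on $\alpha$ that is achievable in polynomial time. For every integer $r\ge1$, we give a deterministic algorithm with regret $O(\sqrt r\,\alpha^{1-1/(2r)}\sqrt{NT})$ for all coalitions at once, provided that $N$ exceeds $d^r$ by logarithmic factors. It makes no stochastic assumptions, even on the honest users. Conversely, if random constraint satisfaction problems are hard to refute at the densities where sum-of-squares fails, then polynomial-time algorithms have regret $\Omega(\alpha^{1-1/(2r)}\sqrt{NT})$ when $N=d^c$ with $c<r+1$. The optimal exponent of $\alpha$ is therefore a step function of $\log N/\log d$. Under the same hypothesis, the optimal polynomial-time regret for online multitask learning with $m$ clusters of tasks is $\Theta(m^{1/(2r)}\sqrt{NT})$.

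## 1 Introduction

How much can a small group of honest learners gain by sharing their feedback in public? A user who makes $n$ decisions alone in a $d$-dimensional problem has regret of order $\sqrt{dn}$. Users with similar tastes could spread the cost of the dimension among themselves by pooling what they observe. However, they do not know who shares their tastes, and most of the reports they read may be irrelevant or false. We study this question in the model of Christiano (2016a).

**Definition (Collaborative Online Convex Optimization).** There are $N$ users and a convex set $K\subseteq\mathbb R^d$. In each round $t=1,\dots,T$, an adversary picks a user $u_t$. The user plays $x_t\in K$, suffers a convex loss $f_t(x_t)$, and publicly reports a vector $g_t$. An *honest* user follows the algorithm and reports a subgradient of $f_t$ at $x_t$. The other reports are arbitrary. The regret of a set $H$ of honest users against $x\in K$ is
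$$\mathrm{Reg}_H(x)=\sum_{t:\,u_t\in H}\big(f_t(x_t)-f_t(x)\big).$$
We call $H$ an *$\alpha$-coalition* if it has at most $\alpha N$ members and is active in at most $\alpha T$ rounds.

The goal is to bound the regret of all coalitions simultaneously. Christiano did this for a finite set $\mathcal X$ of experts. Up to an additive $\sqrt{T\log\log T}$, his bound for a coalition with an $\alpha\le 1/2$ fraction of the users and rounds is
$$O\Big(\sqrt{\alpha T\log|\mathcal X|}+\alpha\sqrt{NT\log(1/\alpha)}\Big).$$
In a large population the second term dominates. With $n=T/N$, the average member then has regret $\sqrt{n\log(1/\alpha)}$, so being in a small minority costs very little. For convex optimization, however, the algorithm needs exponentially many experts. Christiano noted this intractability and posed the convex case as an open question.

> *Can collaborative online convex optimization be solved in polynomial time? If so, must a small coalition pay more than it would with unlimited computation, and how much more?*

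**Our contributions.** The answer depends on how the number of users compares to the powers of the dimension. The table shows the optimal regret per member, in units of $\sqrt n$, for linear losses on the cube, small constant $\alpha$, and fixed $r$.

| Number of users | Polynomial time | Unlimited time |
|---|---|---|
| $d\ll N\ll d^2$ | $\alpha^{-1/2}$ | $\sqrt{\log(1/\alpha)}$ |
| $d^2\ll N\ll d^3$ | $\alpha^{-1/4}$ | $\sqrt{\log(1/\alpha)}$ |
| $d^r\ll N\ll d^{r+1}$ | $\alpha^{-1/(2r)}$ | $\sqrt{\log(1/\alpha)}$ |

- **Algorithms:** We attain every row for general convex sets and convex losses, against an adaptive adversary (Theorem 2.1). This result is unconditional.
- **Lower bounds:** Every row is optimal up to a constant factor, under a hypothesis on random constraint satisfaction problems (Theorem 2.2). This holds even if nobody lies and the losses are fixed in advance.
- **Clustered tasks:** If the users form $m$ unknown clusters, then the same table holds with $m$ in place of $1/\alpha$ (Corollary 2.3 and Theorem 5.2).

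**Technical highlights.** We show that, for every comparator $x$, the regrets of the individual users against $x$ have a bounded $2r$-th moment on the positive side. The bound for every coalition then follows from Hölder's inequality.

Spectral methods bound even moments, which count both signs. This is an obstacle, since a comparator that suits one user may give another user regret close to $-n$. We avoid it by forecasting each gradient and playing a best response to the forecast. The regret is then at most a sum of forecast errors, and these errors can be kept small on both sides. A single matrix potential on their $r$-th tensor powers controls all comparators at once.

**Related work.** Awerbuch and Kleinberg (2005) introduced collaborative online learning with dishonest users, in a bandit setting. The work closest to ours is Christiano (2016a), described above. For collaborative filtering, which corresponds to the cube, Christiano (2016b) gave an efficient algorithm with regret $O((N+d)^{1/3}T^{2/3})$. That bound does not decrease with $\alpha$.

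Online learning with clusters of tasks was studied for finite expert sets by Abernethy et al. (2007) and Koolen et al. (2012). Herbster et al. (2020) gave an efficient algorithm for kernel classification, whose cost per task grows as a fixed power of the number of clusters. Our problem is also an instance of multi-group learning with $2^N$ groups. General methods for that problem either enumerate the groups (Blum and Lykouris, 2020) or call an optimization oracle (Deng et al., 2024; Okoroafor, 2026).

The exponents in our table are familiar from offline estimation with an $\alpha$-fraction of inliers. Charikar et al. (2017) obtained error $\tilde O(\alpha^{-1/2})$ from a spectral norm bound on gradients, which they transferred to subsets of the data by Hölder's inequality. Higher moments give error $\alpha^{-O(1/r)}$ from $d^{O(r)}$ samples for list-decodable mean estimation and clustering (Diakonikolas et al., 2018; Hopkins and Li, 2018; Kothari et al., 2018). The first of these papers also proves statistical query lower bounds by matching moments. For regression from untrusted batches, Das et al. (2023) use batches of size $\tilde O(1/\alpha)$, and Diakonikolas et al. (2025) reduce this to any power of $1/\alpha$ when the covariates have certifiably bounded moments.

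Our lower bound uses the method of Daniely et al. (2014), which turns a learner into a refutation algorithm. Awasthi et al. (2015) and Assos et al. (2026) prove conditional regret lower bounds for online local learning and for tracking a small set of comparators, respectively.

**Comparison of techniques.** The offline results assume a moment bound on the distribution of the inliers. Here there is no distribution, and the learner creates the moment bound through its forecasts.

Best-responding to forecasts goes back to Foster and Vohra (1997). The versions nearest to ours are those of Bernstein and Shimkin (2015) and Noarov et al. (2023). Choosing forecasts so that a potential does not grow is defensive forecasting (Vovk et al., 2005); see also Foster et al. (2018). We use the matrix exponential potential of Tsuda et al. (2005) and the hyperbolic cosine potential of Pinelis (1994). The main new step is that the variance term of the tensor potential is paid for by the moment that it controls (Lemmas 4.3 and 4.4).

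**Outline.** Section 2 states our results. Section 3 describes the algorithm, and Section 4 analyzes it. Section 5 proves the lower bounds, and Section 6 proves the corollaries. Two routine verifications appear in the appendix.

## 2 Main Results and Implications

We assume that honest subgradients lie in a known set $\mathcal G$. A report outside $\mathcal G$ is replaced by a fixed point of $\mathcal G$. Both $K$ and $\mathcal G$ are compact and convex, and we can project onto them in polynomial time. The numbers $N$ and $T$ are known, and $d\ge2$. Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $C$ denotes an absolute constant.

**The effective dimension.** We normalize so that
$$\|g\|\le1,\qquad |\langle g,x\rangle|\le1,\qquad \|x\|^2\le D\qquad\text{for all }g\in\mathcal G,\ x\in K. \tag{1}$$
A single user running gradient descent for $n$ rounds has regret $O(\sqrt{Dn})$ (Zinkevich, 2003). Three examples show the scale of $D$.

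*The cube:* Let $K=[-1,1]^d$ and let $\mathcal G$ be the unit $\ell_1$ ball. This models collaborative filtering with $d$ items, and $D=d$.

*Linear prediction:* Let $f_t(x)=\ell_t(\langle\phi_t,x\rangle)$ with $\ell_t$ convex and 1-Lipschitz, $\|\phi_t\|\le1$, and all predictions in $[-1,1]$. Then $D$ is the squared radius of $K$.

*General sets:* Suppose only that $|\langle g,x\rangle|\le1$. John's theorem, applied to the convex hull of $K\cup-K$, gives coordinates in which (1) holds with $D\le d$. These coordinates depend only on $K$, and we take them as given.

### 2.1 Main Results

**Theorem 2.1.** *For every integer $r\ge1$ there is a deterministic algorithm, running in time $\mathrm{poly}(N,T,D,d^r)$, such that for every $\alpha\in(0,1]$, every $\alpha$-coalition $H$, and every $x\in K$,*
$$\mathrm{Reg}_H(x)\le C\,\alpha^{1-\frac1{2r}}\sqrt{NT}\left(\sqrt r+\sqrt D\,\log(2N)\Big(\frac{\log(2d)}{N}\Big)^{\frac1{2r}}\right).$$
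*In particular, $\mathrm{Reg}_H(x)=O\big(\sqrt r\,\alpha^{1-1/(2r)}\sqrt{NT}\big)$ whenever*
$$N\ge\big(D\log^2(2N)\big)^r\log(2d). \tag{2}$$

The algorithm does not need to know $\alpha$. For a small population, $N\le d=D$, the case $r=1$ gives $\tilde O(\sqrt{\alpha Td})$. Up to logarithms, this is what the coalition would pay if its members knew each other.

**Optimality.** For larger populations, we prove a matching bound under Hypothesis 5.1. In all our lower bounds, $n=n(d)$ is any polynomially bounded, efficiently computable function that meets the stated condition.

**Theorem 2.2.** *Assume Hypothesis 5.1. Fix an integer $r\ge1$, a rational $c\in(0,r+1)$, and $\alpha\in(0,2^{-r-1}]$. Consider linear losses on the cube, with $N=\lfloor d^c\rfloor$ users who are each active in $n\ge\lceil1/\alpha\rceil^{1/r}$ rounds. No randomized polynomial-time algorithm guarantees*
$$\mathbb E\,\mathrm{Reg}_H(x)\le\tfrac1{300}\,\alpha^{1-\frac1{2r}}\sqrt{NT}$$
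*for all large $d$, all fixed loss sequences, all $\alpha$-coalitions $H$, and all $x\in K$.*

For a fixed non-integer $c>1$, the two theorems match up to a constant factor at $r=\lfloor c\rfloor$. Since $n$ can be an arbitrarily large polynomial, the lower bound cannot be avoided by allowing an additive $\mathrm{poly}(N,d)$ term. We prove it only for constant $\alpha$, and leave open the optimal rate when $\alpha$ shrinks with $d$.

### 2.2 Implications

The following corollaries are proved in Section 6.

**Clustered tasks.** The *$m$-cluster regret* is $\sum_{i=1}^m\mathrm{Reg}_{H_i}(x^i)$, where $H_1,\dots,H_m$ partition the honest users and $x^1,\dots,x^m\in K$.

**Corollary 2.3.** *If (2) holds, then the $m$-cluster regret is $O(\sqrt r\,m^{1/(2r)}\sqrt{NT})$, simultaneously for all $m$, all partitions, and all comparators.*

Theorem 5.2 gives the matching lower bound.

**Matching the exponential-time rate.** A large enough population removes the cost of efficiency.

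**Corollary 2.4.** *Let $\alpha\le1/2$ and $r=\lceil\log(1/\alpha)\rceil$. If (1) and (2) hold with $D=d$, then all $\alpha$-coalitions can be guaranteed regret $O(\alpha\sqrt{NT\log(1/\alpha)})$ in time $\mathrm{poly}(N,T)$. Under Hypothesis 5.1, attaining this rate on the cube in polynomial time with $N=\lfloor d^c\rfloor$ users requires $c=\Omega\big(\log(1/\alpha)/\log\log(1/\alpha)\big)$ as $\alpha\to0$.*

**Untrusted batches.** We also obtain a statistical guarantee that needs no assumption on the distribution beyond (1).

**Corollary 2.5.** *Suppose that (2) holds and every user has $n$ rounds. Let $H$ be a fixed set of $\alpha N$ honest users, each of whose losses is a fresh sample, independent of the past, from a distribution with mean $\bar f$. Let $\bar x_u$ be the average play of user $u$. If $n\ge Cr\alpha^{-1/r}/\varepsilon^2$, then*
$$\mathbb E\Big[\frac1{|H|}\sum_{u\in H}\bar f(\bar x_u)\Big]\le\min_K\bar f+\varepsilon .$$

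The adversary in this corollary does not see future honest samples, so it is weaker than the offline adversary of Das et al. (2023).

## 3 Algorithm

We describe the algorithm for at most $N$ users who are each active in at most $n$ rounds, where $n\ge r$. The general case reduces to this one by splitting users.

**Forecasting the gradient.** In round $t$ we choose a forecast $\hat g_t\in\mathcal G$, together with a point $x_t$ that nearly minimizes $\langle\hat g_t,\cdot\rangle$ over $K$. The scaled forecast error is $\delta_t=(g_t-\hat g_t)/(2\sqrt n)$. By (1),
$$\|\delta_t\|\le n^{-1/2}\qquad\text{and}\qquad|\langle\delta_t,x\rangle|\le n^{-1/2}\quad\text{for all }x\in K. \tag{3}$$
For each user $u$ we store the number $k_u$ of its rounds so far, and two sums over those rounds:
$$z_u=\sum\delta_t,\qquad a_u=\sum\langle\delta_t,x_t\rang.$$
The regret of $u$ against $x$ is essentially at most $2\sqrt n\,(a_u-\langle z_u,x\rangle)$. We must therefore bound $a_u$ from above and keep $\sum_u\langle z_u,x\rangle^{2r}$ small.

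**Lifting to tensors.** Set
$$L=\log(60N),\qquad\eta=\frac1{2L^{2r}},\qquad\gamma=1+\frac{16r}n,\qquad\varepsilon_0=\frac1{Nn}.$$
Let $u$ be the active user and $\beta=\gamma^{-k_u-1}$. For $\delta\in\mathbb R^d$, define the symmetric $d^r\times d^r$ matrix
$$X(\delta)=\frac{\eta\beta}2\big(pq^\top+qp^\top\big),\qquad\text{where } p=z_u^{\otimes r},\quad q=z_u^{\otimes(r-1)}\otimes\delta. \tag{4}$$
This matrix is linear in $\delta$. Its quadratic form at $x^{\otimes r}$ is proportional to the first-order change in $\langle z_u,x\rangle^{2r}$. We accumulate these matrices, with a second-order correction, in a matrix $M$. The users interact only through $M$.

**Choosing the forecast.** Let $F(z)=\cosh\|z\|$. Our potential is $\Phi=\Phi_1+\Phi_2+\Phi_3$, where
$$\Phi_1=\frac1N\sum_u\frac{e^{\sqrt r\,a_u}}{(1+r/n)^{k_u}},\qquad\Phi_2=\frac1N\sum_u\frac{F(z_u)}{(1+2/n)^{k_u}},\qquad\Phi_3=\frac{\operatorname{tr}e^M}{d^r}.$$
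For the active user $u$, define $\omega>0$ and $w\in\mathbb R^d$ by
$$\omega=\frac{\sqrt r\,e^{\sqrt r\,a_u}}{N(1+r/n)^{k_u+1}},\qquad\langle w,\delta\rangle=\frac{\langle\nabla F(z_u),\delta\rangle}{N(1+2/n)^{k_u+1}}+\frac{\operatorname{tr}\big(e^MX(\delta)\big)}{d^r}. \tag{5}$$
We will show that $\Phi$ grows by at most $\langle\delta_t,\omega x_t+w\rangle$. Accordingly, we choose $x_t\in K$ and $\hat g_t\in\mathcal G$ so that
$$\max_{g\in\mathcal G}\,\langle g-\hat g_t,\ \omega x_t+w\rangle\le\varepsilon_0\qquad\text{and}\qquad\max_{x\in K}\,\langle\hat g_t,\ x_t-x\rangle\le\varepsilon_0. \tag{6}$$
Because $\omega>0$, any saddle point of $\min_{x\in K}\max_{g\in\mathcal G}\langle g,\omega x+w\rangle$ satisfies both conditions. Appendix A shows that a solution of (6) can be found in polynomial time.

> **Algorithm 1.**
> Initialize $M=0$, and $k_u=0$, $z_u=0$, $a_u=0$ for $u=1,\dots,N$. In each round $t$, with $u=u_t$:
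> 1. Compute $\omega$ and $w$ from (5), and find $(x_t,\hat g_t)$ satisfying (6).
> 2. Play $x_t$ and read the report $g_t$.
> 3. Set $\delta_t=(g_t-\hat g_t)/(2\sqrt n)$ and $X_t=X(\delta_t)$.
> 4. Update $M\leftarrow M+X_t-X_t^2$.
> 5. Update $z_u\leftarrow z_u+\delta_t$, $\ a_u\leftarrow a_u+\langle\delta_t,x_t\rangle$, and $k_u\leftarrow k_u+1$.

The state is a function of the public reports, so each honest user can compute it. The updates use the prescribed $x_t$ whether or not the active user actually plays it.

## 4 Approach and Proof Outline

### Warm-up: Independent Errors

Suppose for a moment that the $z_u$ were independent, with $\|z_u\|\le L$ and with $\langle z_u,x\rangle$ sub-Gaussian for each $x\in K$. Write $p_u=z_u^{\otimes r}$. Matrix concentration would give
$$\sum_up_up_u^\top\preceq2\sum_u\mathbb E\,p_up_u^\top+O\big(L^{2r}\log d^r\big)\,I .$$
Evaluating both sides at $x^{\otimes r}$ would bound $\sum_u\langle z_u,x\rangle^{2r}$ by $O(r)^rN+\tilde O(D^r)$. This is the source of the threshold $N\approx D^r$. We will see that (6) yields the same bound for adversarial reports.

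### Proof Overview

Let $R_u(x)=\sum_{t:u_t=u}\langle g_t,x_t-x\rangle$. For an honest user, this bounds the regret by convexity. We prove the following stronger form of Theorem 2.1, where $s_+=\max(s,0)$.

**Theorem 4.1.** *Suppose that each of at most $N$ users is active in at most $n$ rounds, where $n\ge r$. Then Algorithm 1 satisfies, for every $x\in K$,*
$$\Big(\sum_uR_u(x)_+^{2r}\Big)^{\frac1{2r}}\le C\sqrt n\,\Big(\sqrt r\,N^{\frac1{2r}}+L\sqrt D\,\big(\log(4d)\big)^{\frac1{2r}}\Big).$$

**Bounding the potential.** The first step shows that the forecasts keep all three potentials small.

**Lemma 4.2.** *At all times $\Phi\le4$. Consequently,*
$$\text{(a) }\sum_u(a_u)_+^{2r}\le4N(4r/e)^r,\qquad\text{(b) }\max_u\|z_u\|\le L,\qquad\text{(c) }M\preceq\log(4d^r)\,I .$$

**Linearizing the moment.** Fix $x\in K$ for the rest of the argument. Let $Z_t$ and $\beta_t$ be the values of $\langle z_{u_t},x\rangle$ and $\beta$ at the start of round $t$. Let $\Delta_t=\langle\delta_t,x\rangle$ and $\psi(s)=s^{2r}+r^r$, and define
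$$S=\sum_t\beta_t\Big(Z_t^{2r-1}\Delta_t-\frac{\psi(Z_t)}{2n}\Big).$$

**Lemma 4.3.** *The final vectors $z_u$ satisfy $\sum_u\langle z_u,x\rangle^{2r}\le e^{16r}\,(Nr^r+2rS)$.*

The negative term in $S$ appears because the discount $\gamma$ is slightly larger than Taylor's theorem requires.

**Bounding the linear terms.** That negative term cancels the contribution of the corrections $X_t^2$.

**Lemma 4.4.** *We have $S\le2(L^2D)^r\log(4d^r)$.*

We now prove the three lemmas and then combine them.

### Proof of Lemma 4.2

We first check that $\Phi\le4$ implies (a)–(c). Each $\Phi_i$ is nonnegative, so each is at most $4$.

Since $k_u\le n$, the bound on $\Phi_1$ gives $\sum_ue^{\sqrt r a_u}\le4Ne^r$. Part (a) follows from the inequality $s_+^{2r}\le(2r/e)^{2r}e^s$ at $s=\sqrt r\,a_u$. The bound on $\Phi_2$ gives $e^{\|z_u\|}\le2F(z_u)\le8e^2N\le60N$, which is (b). The bound on $\Phi_3$ gives (c).

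Initially $\Phi=3$, and there are at most $1/\varepsilon_0$ rounds. It therefore suffices to show that a round that starts with $\Phi\le4$ increases $\Phi$ by at most $\varepsilon_0$. Let $u=u_t$.

*First potential.* By (3) and $n\ge r$, the number $s=\sqrt r\langle\delta_t,x_t\rangle$ satisfies $s^2\le r/n\le1$. Hence $e^s\le1+s+s^2\le(1+r/n)+s$. It follows that $\Phi_1$ increases by at most $\omega\langle\delta_t,x_t\rangle$.

*Second potential.* The Hessian of $F$ at $z$ has eigenvalues $\cosh\|z\|$ and $\sinh\|z\|/\|z\|$, and both are at most $F(z)$. Since $\|\delta_t\|\le1$, we have $F\le eF(z_u)$ on the segment from $z_u$ to $z_u+\delta_t$. Taylor's theorem and (3) give
$$F(z_u+\delta_t)\le(1+2/n)F(z_u)+\langle\nabla F(z_u),\delta_t\rangle .$$
So $\Phi_2$ increases by at most the first term of $\langle w,\delta_t\rangle$ in (5).

*Third potential.* By (b) and (3), $\|X_t\|\le\eta L^{2r-1}\le1/2$. Since $e^{s-s^2}\le1+s$ for $|s|\le1/2$, we have $e^{X_t-X_t^2}\preceq I+X_t$. The Golden–Thompson inequality states that $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A$ and $B$. Thus
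$$\operatorname{tr}e^{M+X_t-X_t^2}\le\operatorname{tr}e^M+\operatorname{tr}(e^MX_t).$$
So $\Phi_3$ increases by at most the second term of $\langle w,\delta_t\rangle$.

In total, $\Phi$ increases by at most $\langle\delta_t,\omega x_t+w\rangle$. This is at most $\varepsilon_0$ by (6). ∎

### Proof of Lemma 4.3

Consider one round, and drop the subscript $t$. Let $\mu=\max(|Z|,\sqrt r)$. By (3), $|\Delta|\le r^{-1/2}\le\mu/r$. Therefore
$$(|Z|+|\Delta|)^{2r-2}\le(1+1/r)^{2r}\mu^{2r-2}\le\frac{e^2\mu^{2r}}r\le\frac{e^2\psi(Z)}r .$$
The second-order Taylor remainder of $\psi$ is at most $2r^2\Delta^2(|Z|+|\Delta|)^{2r-2}$. Using $\Delta^2\le1/n$ and $2e^2\le15$, we obtain
$$\psi(Z+\Delta)\le\Big(1+\frac{15r}n\Big)\psi(Z)+2rZ^{2r-1}\Delta=\gamma\,\psi(Z)+2r\Big(Z^{2r-1}\Delta-\frac{\psi(Z)}{2n}\Big).$$
Multiply this by $\beta=\gamma^{-k_u-1}$. It shows that in round $t$ the quantity
$$\Psi=\sum_u\gamma^{-k_u}\psi(\langle z_u,x\rangle)$$
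grows by at most $2r$ times the $t$-th term of $S$. Initially $\Psi=Nr^r$, so at the end $\Psi\le Nr^r+2rS$. The lemma follows because $\gamma^{k_u}\le e^{16r}$. ∎

### Proof of Lemma 4.4

Let $\xi=x^{\otimes r}$, so that $\|\xi\|^2\le D^r$. In round $t$, the vectors in (4) satisfy
$$\langle p,\xi\rangle=Z_t^r,\qquad\langle q,\xi\rangle=Z_t^{r-1}\Delta_t,\qquad\|p\|\le L^r,\qquad\|q\|\le L^{r-1}n^{-1/2},$$
where the norm bounds use Lemma 4.2(b) and (3). Hence $\xi^\top X_t\xi=\eta\beta_tZ_t^{2r-1}\Delta_t$, and
$$\|X_t\xi\|\le\frac{\eta\beta_t}{2\sqrt n}\Big(L^r|Z_t|^{r-1}+L^{r-1}|Z_t|^r\Big)\le\frac{\eta\beta_tL^r}{\sqrt n}\max(1,|Z_t|)^r .$$
We have $\beta_t\le1$, $\eta L^{2r}=1/2$, and $\max(1,|Z_t|)^{2r}\le\psi(Z_t)$. So
$$\xi^\top X_t^2\,\xi=\|X_t\xi\|^2\le\eta\beta_t\,\frac{\psi(Z_t)}{2n}.$$
Summing over the rounds and applying Lemma 4.2(c) gives
$$\eta S\le\sum_t\xi^\top(X_t-X_t^2)\,\xi=\xi^\top M\xi\le D^r\log(4d^r).$$
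Dividing by $\eta$ proves the lemma. ∎

### Proof of Theorem 4.1

Write $g_t=2\sqrt n\,\delta_t+\hat g_t$. The second condition in (6) gives
$$R_u(x)\le2\sqrt n\,\big(a_u-\langle z_u,x\rangle\big)+n\varepsilon_0\le2\sqrt n\,\big((a_u)_++|\langle z_u,x\rangle|\big)+1 .$$
We bound the $\ell_{2r}$ norm, over users, of each of the three terms.

The constant term has norm at most $N^{1/(2r)}$. By Lemma 4.2(a), the numbers $(a_u)_+$ have norm at most $3\sqrt r\,N^{1/(2r)}$. By Lemmas 4.3 and 4.4,
$$\sum_u\langle z_u,x\rangle^{2r}\le e^{16r}\Big(Nr^r+4r^2(L^2D)^r\log(4d)\Big).$$
Since $(4r^2)^{1/(2r)}\le2$, the numbers $\langle z_u,x\rangle$ have norm at most
$$e^8\Big(\sqrt r\,N^{\frac1{2r}}+2L\sqrt D\,(\log(4d))^{\frac1{2r}}\Big).$$
The triangle inequality completes the proof. ∎

### Proof of Theorem 2.1

If $T\le rN$, then by (1) any algorithm has $\mathrm{Reg}_H(x)\le2\alpha T\le2\alpha\sqrt{rNT}$, which suffices.

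Otherwise let $n=\lceil T/N\rceil$, so that $r\le n\le2T/N$. Give each user a fresh identity after every $n$ of its rounds. This uses at most $N+T/n\le2N$ identities, and we run Algorithm 1 on them with $2N$ in place of $N$.

An $\alpha$-coalition $H$ owns a set $H'$ of at most $\alpha N+\alpha T/n\le2\alpha N$ identities. By convexity and Hölder's inequality,
$$\mathrm{Reg}_H(x)\le\sum_{u\in H'}R_u(x)\le(2\alpha N)^{1-\frac1{2r}}\Big(\sum_uR_u(x)_+^{2r}\Big)^{\frac1{2r}}.$$
Substituting Theorem 4.1 and $N\sqrt n\le\sqrt{2NT}$ gives the stated bound. The running time is verified in Appendix A. ∎

## 5 Lower Bounds

We now show that a learner with a better dependence on $\alpha$ would refute random constraint satisfaction problems.

Fix a set $\mathcal C\subseteq\{\pm1\}^Q$. An instance of $\mathrm{CSP}(\mathcal C)$ has $\nu$ variables and $N$ constraints. Constraint $u$ consists of distinct variables $v_{u,1},\dots,v_{u,Q}$ and signs $b_{u,1},\dots,b_{u,Q}$. An assignment $\sigma\in\{\pm1\}^\nu$ satisfies it if $(b_{u,j}\,\sigma(v_{u,j}))_j\in\mathcal C$. The *value* of the instance is the largest fraction of constraints satisfied by one assignment. In a *random* instance, all tuples of variables and all signs are uniform and independent.

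We call $\mathcal C$ *$\ell$-wise uniform* if a uniformly random element of $\mathcal C$ is uniformly distributed on every set of at most $\ell$ coordinates.

**Hypothesis 5.1.** *Let $\mathcal C$ be $(2r+1)$-wise uniform, and let $N=N(\nu)=O(\nu^c)$ be efficiently computable, with $c<r+1$. No randomized polynomial-time algorithm does both of the following for all large $\nu$:*

1. *accept each instance of value at least $0.9$ with probability at least $2/3$;*
2. *reject a random instance with probability at least $2/3$.*

This is an unproven assumption in the style of Feige (2002). Barak et al. (2013) proposed a hypothesis of this kind for a linear number of constraints. Kothari et al. (2017) prove that constant-degree sum-of-squares needs $\tilde\Omega(\nu^{(\ell+1)/2})$ constraints to refute a random instance of an $\ell$-wise uniform predicate. For $\ell=2r+1$, this is the threshold above.

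We first prove a lower bound for clusters, and then deduce Theorem 2.2 from it.

**Theorem 5.2.** *Assume Hypothesis 5.1. Fix integers $r\ge1$ and $m\ge2^{r+1}$, and a rational $c\in(0,r+1)$. Consider linear losses on the cube, with $N=\lfloor d^c\rfloor$ honest users who are each active in $n\ge m^{1/r}$ rounds. No randomized polynomial-time algorithm has expected $m$-cluster regret at most $\frac1{100}m^{1/(2r)}\sqrt{NT}$ for all large $d$ and all fixed loss sequences, partitions, and comparators.*

Each constraint will become a user, and each element of $\mathcal C$ will become a cluster. We therefore want $\mathcal C$ to be small. The following classical construction (Alon et al., 1986) is recalled in Appendix B.

**Lemma 5.3.** *For every power of two $Q\ge2$, there is a $(2r+1)$-wise uniform set $\mathcal C\subseteq\{\pm1\}^Q$ that is closed under negation and has size at most $2Q^r$.*

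### Proof of Theorem 5.2

Suppose that such a learner exists. Let $Q$ be the largest power of two with $2Q^r\le m$. Then $Q\ge2$ and $m^{1/r}/4\le Q\le n$. Take $\mathcal C$ from Lemma 5.3.

We are given an instance with $\nu$ variables and $N=\lfloor(Q\nu)^c\rfloor$ constraints. Let $d=Q\nu$, and index the coordinates of the cube by pairs $(v,j)\in[\nu]\times[Q]$. Set
$$\rho=\lfloor n/Q\rfloor\ge\frac n{2Q},\qquad\theta=\frac1{12\sqrt\rho}.$$

**The reduction.** The users arrive one after another. User $u$ plays $Q$ blocks of $\rho$ rounds, followed by $n-Q\rho$ rounds with zero loss. In block $j$ the loss is
$$f_t(x)=-y_t\,x(v_{u,j},j),$$
where the $y_t$ are independent random signs with mean $\theta\,b_{u,j}$. Let $\bar x_{u,j}\in[-1,1]$ be the average of $x_t(v_{u,j},j)$ over this block, and let
$$Y=\frac1{NQ}\sum_{u,j}b_{u,j}\,\bar x_{u,j}.$$
We run this experiment three times with fresh randomness, and accept if $Y\ge1/4$ in some run. This takes polynomial time.

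**Random instances are rejected.** Condition on all the variables $v_{u,j}$, on the learner's coins, and on all signs $b$ and $y$ from the blocks before block $(u,j)$. The sign $b_{u,j}$ is still uniform, and $\bar x_{u,j}$ is a function of the $\rho$ signs $y_t$ in this block.

Let $P_\pm$ be the law of these $\rho$ signs given $b_{u,j}=\pm1$, and let $P_0$ be the uniform law. Then $\mathrm{KL}(P_\pm\|P_0)\le\rho\theta^2$. By Pinsker's inequality, the conditional mean of $b_{u,j}\bar x_{u,j}$ is
$$\tfrac12\big(\mathbb E_{P_+}\bar x_{u,j}-\mathbb E_{P_-}\bar x_{u,j}\big)\le\mathrm{TV}(P_+,P_-)\le2\sqrt{\rho\theta^2/2}<\tfrac18 .$$
The Azuma–Hoeffding inequality now gives $\mathbb P[Y\ge1/4]\le e^{-NQ/128}$. By a union bound over the three runs, we reject with probability $1-o(1)$.

**Instances of value at least $0.9$ are accepted.** Let $\sigma$ attain the value. For $\chi\in\mathcal C$, define a vertex of the cube by $x^\chi(v,j)=\sigma(v)\chi(j)$. We assign to each user $u$ an element $\chi_u\in\mathcal C$ as follows.

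- If constraint $u$ is satisfied, let $\chi_u=(b_{u,j}\sigma(v_{u,j}))_j$. Then $\sum_jb_{u,j}\,x^{\chi_u}(v_{u,j},j)=Q$.
- Otherwise, choose any $\chi_u$ that makes this sum nonnegative. One exists because $\mathcal C$ is closed under negation.

This defines at most $m$ clusters and comparators, none of which depends on the signs $y_t$. Since $y_t$ is independent of $x_t$, the expected $m$-cluster regret equals
$$\theta\rho\sum_{u,j}b_{u,j}\big(x^{\chi_u}(v_{u,j},j)-\mathbb E\,\bar x_{u,j}\big)\ \ge\ \theta\rho QN\,(0.9-\mathbb EY).$$
On the other hand, since $T=Nn$,
$$0.4\,\theta\rho QN=\frac{NQ\sqrt\rho}{30}\ge\frac{N\sqrt{nQ/2}}{30}\ge\frac{m^{1/(2r)}\sqrt{NT}}{30\sqrt8}\ge\frac{m^{1/(2r)}\sqrt{NT}}{100}.$$
The learner's guarantee, averaged over the $y_t$, therefore implies $\mathbb EY\ge1/2$. As $Y\le1$, we get $\mathbb P[Y\ge1/4]\ge1/3$. We thus accept with probability at least $1-(2/3)^3>2/3$, which contradicts Hypothesis 5.1. ∎

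### Proof of Theorem 2.2

Suppose that such a learner exists, and let $m=\lceil1/\alpha\rceil\ge2^{r+1}$. Given $m$ clusters, split each one into as few sets of at most $\lfloor\alpha N\rfloor$ users as possible. All users are equally active, so these sets are $\alpha$-coalitions. For large $N$, their number is at most $N/\lfloor\alpha N\rfloor+m\le3/\alpha$. Summing their regrets bounds the expected $m$-cluster regret by
$$\frac3\alpha\cdot\frac{\alpha^{1-1/(2r)}\sqrt{NT}}{300}\le\frac{m^{1/(2r)}\sqrt{NT}}{100}.$$
This contradicts Theorem 5.2. ∎

## 6 Applications

**Proof of Corollary 2.3.** Let $\alpha_i$ be the larger of the fraction of users and the fraction of rounds that belong to $H_i$. Then $H_i$ is an $\alpha_i$-coalition, and $\sum_i\alpha_i\le2$. By Hölder's inequality, $\sum_i\alpha_i^{1-1/(2r)}\le2m^{1/(2r)}$. Summing Theorem 2.1 over the clusters gives the result. ∎

**Proof of Corollary 2.4.** For the stated $r$ we have $\alpha^{-1/(2r)}\le\sqrt e$ and $r=O(\log(1/\alpha))$, so Theorem 2.1 gives the regret bound. Condition (2) implies $d^r\le N$, which gives the running time.

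For the converse, suppose that regret $A\alpha\sqrt{NT\log(1/\alpha)}$ is attainable, for a constant $A$. Apply Theorem 2.2 with $r'=\max(1,\lfloor c\rfloor)$. Either $\alpha>2^{-r'-1}$, or $\alpha^{-1/(2r')}<300A\sqrt{\log(1/\alpha)}$. In both cases, $r'=\Omega(\log(1/\alpha)/\log\log(1/\alpha))$. ∎

**Proof of Corollary 2.5.** Let $x^*$ minimize $\bar f$ over $K$. In the rounds of $H$, the loss $f_t$ is independent of the past, so
$$\mathbb E\,\mathrm{Reg}_H(x^*)=\mathbb E\sum_{t:\,u_t\in H}\big(\bar f(x_t)-\bar f(x^*)\big)\ge n\,\mathbb E\sum_{u\in H}\big(\bar f(\bar x_u)-\bar f(x^*)\big),$$
where the last step is Jensen's inequality. Divide by $\alpha Nn$ and apply Theorem 2.1. The expected average excess loss is $O(\sqrt{r/n}\,\alpha^{-1/(2r)})$, which is at most $\varepsilon$ for the stated $n$. ∎

## A Computing the Forecast

Choose $\omega'$ and $w'$ with $\varepsilon_0/8\le\omega'-\omega\le\varepsilon_0/4$ and $\|w'-w\|\le\varepsilon_0/8$. Since $\|M\|\le Nn$, such approximations can be computed in time $\mathrm{poly}(N,n,d^r)$.

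For the game with payoff $\langle g,\omega'x+w'\rangle$, the duality gap of a pair $(x_t,\hat g_t)$ is
$$\max_{g\in\mathcal G}\langle g-\hat g_t,\ \omega'x_t+w'\rangle+\omega'\max_{x\in K}\langle\hat g_t,\ x_t-x\rangle .$$
Both terms are nonnegative. Suppose that their sum is at most $\varepsilon_0^2/8$. The second condition in (6) then follows from $\omega'\ge\varepsilon_0/8$. By (1), the left side of the first condition is at most
$$\varepsilon_0^2/8+2(\omega'-\omega)+2\|w'-w\|\le\varepsilon_0 .$$

It remains to find such a pair. Lemma 4.2 gives $\omega\le4\sqrt r$ and $\|w\|\le\Phi_2+\Phi_3\le4$. Let both players run projected online gradient descent (Zinkevich, 2003) for $s$ steps. The gap of their average plays is at most the sum of their average regrets, which is $O(\sqrt{r(D+1)/s})$. Hence polynomially many steps suffice.

## B Proof of Lemma 5.3

Identify the $Q$ coordinates with the field $\mathbb F_Q$, and let $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$ be the trace. Let $\mathcal C$ consist of the strings
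$$\chi(j)=(-1)^{\lambda_0+\operatorname{Tr}(\lambda_1j+\lambda_2j^3+\dots+\lambda_rj^{2r-1})},\qquad\lambda_0\in\mathbb F_2,\quad\lambda_1,\dots,\lambda_r\in\mathbb F_Q .$$
This set is closed under negation and has at most $2Q^r$ elements. The exponent is $\mathbb F_2$-linear in the coefficients, so uniform coefficients give a uniform element of $\mathcal C$.

It suffices to show that $\prod_{j\in J}\chi(j)$ has mean zero whenever $1\le|J|\le2r+1$. If the mean is nonzero, then $|J|$ is even and $\sum_{j\in J}j^i=0$ for every odd $i\le2r-1$. Squaring is additive in characteristic two, so these power sums vanish for all $i=0,\dots,2r$. This contradicts the linear independence of the Vandermonde vectors $(1,j,\dots,j^{2r})$ for $j\in J$. ∎
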